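# Exact Gain and Stepsize Conditions for Exponential Convergence of the Distributed Primal-Dual Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed primal-dual gradient algorithm, with gains $\alpha$ and $\beta$, for minimizing a sum of $n$ local costs that are $L_f$-smooth and $\ell_f$-weakly convex. Its exponential convergence is known under the restricted secant inequality, but only for conservative parameters. We first show that, under the weaker Polyak–Łojasiewicz condition, the continuous-time algorithm converges exponentially to a global minimizer whenever $\alpha\rho_2>\ell_f$ and $\beta^2\rho_2>L_f\ell_f$, where $\rho_2$ is the algebraic connectivity. Neither inequality can be weakened. We then determine the exact stepsize region of the discrete-time algorithm under the standard restriction on the mixing matrices of EXTRA. Finally, under the assumptions of Yi et al., with secant constant $\nu$, we show that the sharp threshold for convergence with every $\beta>0$ is $\alpha\rho_2=nL_f^2/\nu$.

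## I. Introduction

In distributed optimization, agents minimize the sum of their private costs by communicating with their neighbors. Primal-dual gradient methods reach an exact solution with constant parameters. They include the continuous-time algorithms of [2], [3] and the discrete-time algorithm EXTRA [4].

Exponential convergence does not require strong convexity. Two common substitutes are the restricted secant inequality (RSI) [5] and the Polyak–Łojasiewicz (PL) condition [6]. In [1], Yi et al. proved exponential convergence with nonconvex local costs when the global cost satisfies the RSI with constant $\nu$. They required a convex optimal set, local gradients that are constant on that set, and

$$\alpha\rho_2>2nL_f^2/\nu+L_f. \tag{1}$$

They asked whether the PL condition suffices and whether larger stepsizes are possible.

In [7], the authors treated the PL condition in discrete time, with $\alpha>\beta+(2+3L_f^2)/(2\rho_2)$, a large $\beta$, and a small stepsize. Further sufficient conditions for related algorithms were given in [8], [9] under the PL condition, in [10] under the RSI, and in [11] for a strongly convex sum on directed graphs. Nearly optimal complexity under the PL condition was obtained in [12] with several communication rounds per gradient.

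Exact parameter conditions are known in more special situations. For *convex* local costs, the optimal stepsize bound of EXTRA was found in [13], and linear convergence up to that bound was proved in [14] under restricted strong convexity with a unique minimizer. In [15], the authors found exact conditions for a gradient iteration without a dual variable, on bipartite graphs with complementary costs that share a stationary point. To our knowledge, the exact conditions for general nonconvex local costs have not been published.

This paper gives these conditions.

- Theorem 1 proves exponential convergence under the PL condition whenever $\alpha\rho_2>\ell_f$ and $\beta^2\rho_2>L_f\ell_f$, with an explicit rate. The optimal set only needs to be nonempty.
- Theorem 2 replaces (1) by $\alpha\rho_2>nL_f^2/\nu$ in the setting of [1], for every $\beta>0$.
- Theorem 3 gives the stepsize region of the discrete-time algorithm.
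- Theorem 4 shows that these thresholds are sharp, including their constants.

The proofs use multipliers of Zames–Falb type [16], [17], which were applied to optimization algorithms in [18], and a continuation argument in the manner of [19]. Our Lyapunov function is related in spirit to the envelope used for Douglas–Rachford splitting in [20]. The new step is the construction of a Lyapunov function and a multiplier that remain valid up to the boundary set by quadratic costs.

Sections II and III contain preliminaries and assumptions. Sections IV and V treat continuous and discrete time. Section VI discusses sharpness, and Section VII concludes. The longer proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1_n$ for the all-one vector, $\operatorname{col}$ for stacking, and $\otimes$ for the Kronecker product. Norms and inner products are Euclidean, and $\|x\|_A^2=x^\top Ax$. The pseudoinverse and conjugate transpose of $A$ are $A^\dagger$ and $A^{\mathsf H}$.

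## II. Preliminaries

### A. Algebraic Graph Theory

Let $L$ be the Laplacian of a connected weighted undirected graph on $n\ge2$ vertices. Its smallest positive eigenvalue is $\rho_2$ and its largest is $\rho$. Put $\mathbf L=L\otimes I_p$ and $\mathbf K=(I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top)\otimes I_p$. Then $\mathbf{KL}=\mathbf{LK}=\mathbf L$ and $\rho_2\mathbf K\le\mathbf L\le\rho\mathbf K$.

### B. Restricted Secant Inequality and PL Condition

**Definition 1.** Let $f:\mathbb R^p\to\mathbb R$ be differentiable, with minimum $f^*$ and nonempty set of minimizers $X^*$. It satisfies the *RSI* with constant $\nu>0$ if every $x$ has a nearest point $x^\star$ in $X^*$ such that
$$\langle\nabla f(x),x-x^\star\rangle\ge\nu\|x-x^\star\|^2 .$$
It satisfies the *PL condition* with constant $\sigma>0$ if $\|\nabla f(x)\|^2\ge2\sigma(f(x)-f^*)$ for all $x$.

**Lemma 1** ([6]). *If $\nabla f$ is $\eta$-Lipschitz, the RSI implies the PL condition with $\sigma=\nu^2/\eta$.*

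*Proof.* Combine $\|\nabla f(x)\|\ge\nu\|x-x^\star\|$ with $f(x)-f^*\le\frac\eta2\|x-x^\star\|^2$. ∎

## III. Problem Formulation and Assumptions

Agent $i\in[n]$ holds $f_i:\mathbb R^p\to\mathbb R$, and the goal is to minimize $f=\sum_{i=1}^nf_i$. For $\mathbf x=\operatorname{col}(x_1,\dots,x_n)$, let $F(\mathbf x)=\sum_if_i(x_i)$ and $\bar x=\frac1n\sum_ix_i$.

**Assumption 1.** The optimal set $X^*$ is nonempty.

**Assumption 2.** Each $\nabla f_i$ is $L_f$-Lipschitz and each $f_i+\frac{\ell_f}2\|\cdot\|^2$ is convex, where $L_f>0$ and $0\le\ell_f\le L_f$.

**Assumption 3.** The global cost $f$ satisfies the PL condition with constant $\sigma$.

**Assumption 4.** The global cost $f$ satisfies the RSI with constant $\nu$, and $\nabla F(\mathbf 1_n\otimes x^*)$ is the same for all $x^*\in X^*$.

We take $\sigma,\nu\le nL_f$, which is automatic unless $f$ is constant.

**Remark 1.** The choice $\ell_f=L_f$ is always possible, so Assumption 2 asks only for smoothness. The assumptions of [1] amount to Assumptions 1, 2, and 4 together with convexity of $X^*$. By Lemma 1 they imply Assumption 3. Theorems 1 and 3 do not use Assumption 4, and none of our results needs $X^*$ to be convex.

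## IV. Continuous-Time Distributed Algorithm

We consider the algorithm studied in [1], with $\alpha,\beta>0$:

$$\dot{\mathbf x}=-\alpha\mathbf{Lx}-\beta\mathbf v-\nabla F(\mathbf x),\qquad\dot{\mathbf v}=\beta\mathbf{Lx},\qquad\mathbf x(0)\in\mathbb R^{np},\quad\mathbf v(0)=0. \tag{2}$$

**Theorem 1.** *Let Assumptions 1–3 hold and let*

$$\alpha\rho_2>\ell_f,\qquad\beta^2\rho_2>L_f\ell_f. \tag{3}$$

*Choose $M>L_f$ and $m>\ell_f$ with $M\ge\beta^2/\alpha$ and $Mm<\beta^2\rho_2$, as (3) permits, and put $S=M+m$. For every trajectory of (2) there is $x^*\in X^*$ such that*
$$\|\mathbf x(t)-\mathbf 1_n\otimes x^*\|=O\big(e^{-c_1t/(2c_2)}\big),$$
*where*
$$c_1=M\min\Big\{\frac{m-\ell_f}{M+\ell_f},\,1-\frac{Mm}{\beta^2\rho_2}\Big\},\qquad c_2=\frac{n(m^2+2L_f^2)}{2m\sigma}+3+\frac S{2(M-L_f)}+\frac Sm+\frac{M\alpha}{\beta^2}.$$

*Proof.* See Appendix B. ∎

**Remark 2.** The threshold (1) grows without bound as $\nu/n\to0$, whereas (3) involves neither $\nu$ nor $\sigma$. For example, $\alpha\rho_2=4L_f$, $\beta^2\rho_2=8L_f^2$, and $M=m=2L_f$ give a rate of at least $\sigma/(30n)$ on every graph. No gains can guarantee more than $\sigma/n$, as the costs $f_i=\frac\sigma{2n}\|x\|^2$ show.

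The condition on $\beta$ has no counterpart in [1]. Theorem 4 shows that it is unavoidable when the local gradients may vary on $X^*$. Under Assumption 4, a large $\alpha$ compensates for a small $\beta$. The next lemma sharpens [1, Lemma 2], which builds on [4, Proposition 3.6].

**Lemma 2.** *Let Assumptions 1, 2, and 4 hold, and let $nL_f^2/\nu<a<\alpha\rho_2$. Given $\mathbf x$, let $x^\star$ be the point that Definition 1 assigns to $\bar x$, and put $\mathbf x^\star=\mathbf 1_n\otimes x^\star$. Then*
$$\langle\nabla F(\mathbf x)-\nabla F(\mathbf x^\star),\mathbf x-\mathbf x^\star\rangle+\alpha\|\mathbf x\|_{\mathbf L}^2\ge\nu_1\|\mathbf x-\mathbf x^\star\|^2,$$
*where $\nu_1=\min\{\nu/n-L_f^2/a,\ \alpha\rho_2-a\}>0$.*

**Theorem 2.** *Let Assumptions 1, 2, and 4 hold and let $\alpha\rho_2>nL_f^2/\nu$. For every $\beta>0$, the primal trajectory of (2) converges exponentially to $\mathbf 1_n\otimes x^*$ for some $x^*\in X^*$. The discretization (4) below converges linearly for all sufficiently small stepsizes.*

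*Proof.* Both statements are proved in Appendix C, where the continuous-time rate is also given. ∎

## V. Discrete-Time Distributed Algorithm

Euler's method with stepsize $h>0$ and $\mathbf v_0=0$ gives

$$\mathbf x_{k+1}=\mathbf x_k-h\big(\alpha\mathbf{Lx}_k+\beta\mathbf v_k+\nabla F(\mathbf x_k)\big),\qquad\mathbf v_{k+1}=\mathbf v_k+h\beta\mathbf{Lx}_k. \tag{4}$$

As observed in [1], this is EXTRA with $W=I-h\alpha L$ and $\tilde W=W+h^2\beta^2L$. The standing requirement $\tilde W\le(I+W)/2$ of [4], [14] becomes $2h\beta^2\le\alpha$.

**Theorem 3.** *Let Assumptions 1–3 hold, let $2h\beta^2\le\alpha$, and let*

$$(\alpha-h\beta^2)\rho_2>\ell_f,\qquad\beta^2\rho_2>L_f\ell_f,\qquad h\Big(L_f+\big(\alpha-\tfrac12h\beta^2\big)\rho\Big)<2. \tag{5}$$

*For every trajectory of (4) there is $x^*\in X^*$ such that*
$$\|\mathbf x_k-\mathbf 1_n\otimes x^*\|=O\big((1-c\sigma/n)^k\big),$$
*where $c>0$ depends only on $\alpha,\beta,h,L_f,\ell_f,\rho_2,\rho$.*

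*Proof.* See Appendices D and E. ∎

**Remark 3.** For the usual choice $\tilde W=(I+W)/2$, let $\lambda_2$ and $\lambda_n$ be the second largest and the smallest eigenvalues of $W$. Then (5) reads
$$h<\min\Big\{\frac{1-\lambda_2}{2\ell_f},\ \sqrt{\frac{1-\lambda_2}{2L_f\ell_f}},\ \frac{5+3\lambda_n}{4L_f}\Big\}.$$
For $\ell_f=0$, only the last term remains, and it is the bound of [13], [14]. For general smooth costs, the condition is
$$hL_f<\min\Big\{\frac{1-\lambda_2}2,\ \frac{5+3\lambda_n}4\Big\}.$$

## VI. Sharpness and Examples

**Theorem 4.** *Fix $L_f>0$, $\ell_f\in[0,L_f]$, and $0<\rho_2\le\rho$.*

1. *Suppose that an inequality in (3), respectively (5), fails. If the only failure is the equality $\beta^2\rho_2=L_f\ell_f$, suppose also that $\ell_f/L_f$ is rational. Then there are a graph with these values of $\rho_2,\rho$, quadratic costs satisfying Assumptions 1–3 and the RSI, and an initial point for which (2), respectively (4), does not approach consensus.*
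2. *If $\ell_f=L_f$, the graph in part 1 can be any vertex-transitive graph with these values for which $\rho_2$ is a multiple eigenvalue. This includes uniformly weighted rings, hypercubes, and complete graphs with $n\ge3$.*
3. *Let $\nu=(n-2j)L_f$ for an integer $0<j<n/2$. On the uniformly weighted complete graph there are $L_f$-smooth quadratic costs with a $\nu$-strongly convex sum for which (2) fails to converge whenever $\beta^2\rho_2<L_f^2-\alpha\rho_2\nu/n$. Hence the threshold in Theorem 2 cannot be lowered.*

*Proof.* See Appendix F. ∎

**Example 1.** Take a ring of ten agents with unit weights, so $\rho_2=(3-\sqrt5)/2$ and $\rho=4$. Use $\alpha=\beta=10$ and $h=0.02$, the values simulated in [1]. By Theorems 3 and 4, algorithm (4) converges for all $L_f$-smooth costs satisfying Assumptions 1 and 3 if and only if $L_f<8\rho_2\approx3.06$. For these gains, the stepsize bound of [1, Theorem 2] is below $10^{-4}$.

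**Example 2.** The restriction $2h\beta^2\le\alpha$ cannot simply be deleted. Take a triangle with weights $1/3$, so $\rho_2=\rho=1$, and let $h=1$, $\alpha=2.8$, $\beta^2=2.75$. Define
$$f_i'(x)=\min\{(x+1)/80,\ 9(x+1)/20\}+b_i,\qquad(b_1,b_2,b_3)=(-4.45,\ 3.8,\ 1.05).$$
These costs are strongly convex with $L_f=0.45$ and $\ell_f=0$, and (5) holds. Nevertheless, substitution in (4) gives the periodic orbit
$$(3,-1,-2)\to(-1,-2,3)\to(-2,3,-1)\to(3,-1,-2).$$

## VII. Conclusions

We determined the exact worst-case gain region of the continuous-time primal-dual gradient algorithm under the PL condition, and the exact stepsize region of its discretization for $2h\beta^2\le\alpha$. The regions are the same under the RSI. We also found the sharp form of the gain threshold in [1]. The exact region for $2h\beta^2>\alpha$, where quadratic costs need not be the worst case, remains open. So do the thresholds for an arbitrary prescribed graph.

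## Appendix

### A. Useful Facts

**Lemma 3** ([22, Theorem 2.1.5], [23, Proposition 12.60]). *Let $\phi$ be differentiable, with $\phi$ and $\frac\eta2\|\cdot\|^2-\phi$ convex. Then*
$$\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac1{2\eta}\|\nabla\phi(y)-\nabla\phi(x)\|^2.$$
*If $\phi$ is also $\mu$-strongly convex, its conjugate $\phi^*$ is $(1/\eta)$-strongly convex, and $\nabla\phi^*=(\nabla\phi)^{-1}$ is $(1/\mu)$-Lipschitz.*

Put $\mathbf u=\beta\mathbf v$, $A=\alpha\mathbf L$, $B=\beta^2\mathbf L$, $\mathbf z=(\mathbf x,\mathbf u)$, and
$$\mathbf r=\nabla F(\mathbf x)+\mathbf u,\qquad\mathbf e=(\mathbf{Kx},\mathbf r),\qquad\Phi(\mathbf z)=(-A\mathbf x-\mathbf r,\ B\mathbf x).$$
The algorithms are $\dot{\mathbf z}=\Phi(\mathbf z)$ and $\mathbf z_{k+1}=\mathbf z_k+h\Phi(\mathbf z_k)$. Both preserve $\sum_iu_i=0$, and the convergence proofs allow any initial state with this property. The letter $C$ denotes constants independent of the trajectory. Other auxiliary symbols are local to each subsection.

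The maps $\Phi$ and $\mathbf e$ are globally Lipschitz, and $\|\Phi\|\le C\|\mathbf e\|$. Whenever $\sum_iy_i=0$, smoothness gives

$$\|\nabla f(\bar x)\|\le\sqrt n\,\big(\|\nabla F(\mathbf x)+\mathbf y\|+L_f\|\mathbf{Kx}\|\big). \tag{6}$$

If $\mathbf e$ decays exponentially, then $\mathbf z$ converges at the same rate. By (6) and the PL condition, the primal limit is $\mathbf 1_n\otimes x^*$ with $x^*\in X^*$. For Theorems 1 and 3 it therefore suffices to bound $\mathbf e$.

The augmented Lagrangian is $\mathcal A=F(\mathbf x)+\langle\mathbf u,\mathbf x\rangle+\frac12\|\mathbf x\|_A^2$. The function $F+\langle\mathbf u,\cdot\rangle$ has gradient $\mathbf r$ at $\mathbf x$ and value $f(\bar x)$ at $\mathbf x-\mathbf{Kx}$. Hence

$$|\mathcal A-f(\bar x)|\le C\|\mathbf e\|^2,\qquad\mathcal A-f(\bar x)\le\langle\mathbf r,\mathbf{Kx}\rangle+\tfrac{\ell_f}2\|\mathbf{Kx}\|^2+\tfrac12\|\mathbf x\|_A^2. \tag{7}$$

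### B. Proof of Theorem 1

*Step 1: the Lyapunov function.* For the analysis only, introduce the filter
$$\dot{\boldsymbol\zeta}=\mathbf y:=\mathbf{Kx}-M\boldsymbol\zeta,\qquad\boldsymbol\zeta(0)=0,$$
and set
$$\boldsymbol\psi=(MA-B)\boldsymbol\zeta,\quad\mathbf q=\mathbf r+\boldsymbol\psi,\quad\boldsymbol\eta=A\mathbf y+B\boldsymbol\zeta,\quad\mathbf w=M\mathbf x+\mathbf u+\boldsymbol\psi.$$
With $\phi=\frac M2\|\cdot\|^2-F$, substitution gives
$$\dot{\mathbf x}=-(\mathbf q+\boldsymbol\eta),\qquad\dot{\mathbf w}=-M\mathbf q,\qquad\mathbf w=\nabla\phi(\mathbf x)+\mathbf q.$$

The Fenchel gap $G=\phi(\mathbf x)+\phi^*(\mathbf w)-\langle\mathbf w,\mathbf x\rangle$ is the Bregman distance of $\phi^*$ between $\mathbf w$ and $\nabla\phi(\mathbf x)$. By Lemma 3,

$$\frac{\|\mathbf q\|^2}{2(M+\ell_f)}\le G\le\frac{\|\mathbf q\|^2}{2(M-L_f)}. \tag{8}$$

Fix an orthonormal eigenbasis of $\mathbf L$ on the range of $\mathbf K$. For a basis vector, let $a,b$ be the eigenvalues of $A,B$, and let $y,\zeta$ be the coordinates of $\mathbf y,\boldsymbol\zeta$. The coordinate of $\mathbf{Kx}$ is $y+M\zeta$. Sums below run over this basis. With $\delta=1-Mm/(\beta^2\rho_2)>0$, the choice of $M,m$ gives

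$$Ma\ge b,\qquad b-Mm\ge\delta b,\qquad a-m\ge\delta a. \tag{9}$$

Define
$$Q=\sum\Big[(M-m)\big(\tfrac12ay^2+by\zeta+\tfrac12Mb\zeta^2\big)+Mb(a-m)\zeta^2\Big],$$
$$V=m(\mathcal A-f^*)+SG+Q,\qquad\Omega=\|\mathbf q\|^2+\|A\mathbf y\|^2+\|B\boldsymbol\zeta\|^2.$$

*Step 2: the derivative.* We have $\dot{\mathcal A}=-\|\mathbf q+\boldsymbol\eta\|^2+\|\mathbf x\|_B^2$. Strong convexity of $\phi^*$ gives
$$\dot G=-\langle\mathbf q,\dot{\mathbf x}\rangle-M\langle\nabla\phi^*(\mathbf w)-\mathbf x,\mathbf q\rangle\le\frac{\ell_f}{M+\ell_f}\|\mathbf q\|^2+\langle\mathbf q,\boldsymbol\eta\rangle.$$
Adding these and writing $\mathbf q=-\dot{\mathbf x}-\boldsymbol\eta$ in the cross term, we get
$$m\dot{\mathcal A}+S\dot G\le-\frac{M(m-\ell_f)}{M+\ell_f}\|\mathbf q\|^2-(M-m)\langle\dot{\mathbf x},\boldsymbol\eta\rangle-M\|\boldsymbol\eta\|^2+m\|\mathbf x\|_B^2.$$
The last three terms equal
$$\begin{aligned}&\sum\big[-(M-m)(\dot y+My)(ay+b\zeta)-M(ay+b\zeta)^2+mb(y+M\zeta)^2\big]\\&\qquad=-\dot Q-M\sum\big[\big(a(a-m)+Ma-b\big)y^2+b(b-Mm)\zeta^2\big].\end{aligned}$$
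By (9), $\dot V\le-c_1\Omega$.

*Step 3: a lower bound.* Fenchel's inequality for $\phi^*(\mathbf w)$ at the point $\mathbf 1_n\otimes\bar x$ yields
$$F(\mathbf x)+\langle\mathbf u,\mathbf x\rangle+G\ge f(\bar x)-\tfrac M2\|\mathbf{Kx}\|^2-\langle\boldsymbol\psi,\mathbf{Kx}\rangle.$$
Write $\kappa=b-Mm$, so that $0<\kappa\le M(a-m)$. Then
$$\begin{aligned}V-m(f(\bar x)-f^*)-MG&\ge Q+m\sum\big[\tfrac12(a-M)(y+M\zeta)^2-(Ma-b)\zeta(y+M\zeta)\big]\\&=M\sum\big[\tfrac12(a-m)y^2+\kappa y\zeta+\tfrac12\kappa S\zeta^2+(a-m)(b-\tfrac12Mm)\zeta^2\big]\\&\ge\sum\big[\tfrac12\kappa(y+M\zeta)^2+M(a-m)(b-\tfrac12Mm)\zeta^2\big].\end{aligned}$$
With (8), this bounds $\|\mathbf q\|^2+\|\mathbf{Kx}\|^2+\|\boldsymbol\zeta\|^2$ by $CV$. Thus $\|\mathbf e\|^2\le CV$.

*Step 4: an upper bound.* Since $a>m$ and $b>Mm$,
$$m\|\mathbf{Kx}\|\le\|A\mathbf y\|+\|B\boldsymbol\zeta\|\le\sqrt{2\Omega},\qquad\|\dot{\mathbf x}\|\le\sqrt{3\Omega},\qquad Q\le\Big(\frac Sm+\frac{M\alpha}{\beta^2}\Big)\Omega.$$
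Substituting $\mathbf r=-\dot{\mathbf x}-A\mathbf x$ in (7) and using $a>\ell_f$ gives
$$m(\mathcal A-f(\bar x))\le m\|\dot{\mathbf x}\|\|\mathbf{Kx}\|\le3\Omega.$$
By (6), $\|\nabla f(\bar x)\|\le\sqrt n(\|\mathbf q\|+L_f\|\mathbf{Kx}\|)$. The PL condition then gives
$$f(\bar x)-f^*\le\frac n{2\sigma}\Big(1+\frac{2L_f^2}{m^2}\Big)\Omega.$$
Together with (8), these bounds show $V\le c_2\Omega$. Hence $\dot V\le-(c_1/c_2)V$. Since $\Omega(0)\le C\|\mathbf e(0)\|^2$, we conclude that

$$\|\mathbf e(t)\|\le Ce^{-c_1t/(2c_2)}\|\mathbf e(0)\|. \tag{10}$$

∎

### C. Proofs of Lemma 2 and Theorem 2

*Lemma 2.* Note that $a>L_f$. Let $g$ be $L_f$-Lipschitz with $g(0)=0$. For a vector $x$, put $x_\pm=\frac12(x\pm g(x)/L_f)$. Then
$$x=x_++x_-,\qquad\langle g(x),x\rangle=L_f(\|x_+\|^2-\|x_-\|^2).$$
The Lipschitz property says $\langle x_+-y_+,x_--y_-\rangle\ge0$. Therefore $\|x-y\|^2\ge\|x_+-y_+\|^2+\|x_--y_-\|^2$, and likewise $\|y\|^2\ge\|y_+\|^2+\|y_-\|^2$. Minimizing over $x_+$ and $x_-$ as free variables gives
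$$\langle g(x),x\rangle+a\|x-y\|^2\ge\frac{aL_f\|y_+\|^2}{a+L_f}-\frac{aL_f\|y_-\|^2}{a-L_f}\ge\frac{a^2\langle g(y),y\rangle-aL_f^2\|y\|^2}{a^2-L_f^2}.$$

Apply this with $g=\nabla f_i(x^\star+\cdot)-\nabla f_i(x^\star)$, $x=x_i-x^\star$, and $y=\bar x-x^\star$. Summing over $i$ and using the RSI, we obtain
$$\langle\nabla F(\mathbf x)-\nabla F(\mathbf x^\star),\mathbf x-\mathbf x^\star\rangle+a\|\mathbf{Kx}\|^2\ge(\nu-nL_f^2/a)\|y\|^2.$$
The lemma follows from $\mathbf L\ge\rho_2\mathbf K$ and $\|\mathbf x-\mathbf x^\star\|^2=n\|y\|^2+\|\mathbf{Kx}\|^2$. ∎

*Theorem 2.* We use a quadratic Lyapunov function of the kind used in [1]. Put
$$\tilde{\mathbf x}=\mathbf x-\mathbf x^\star,\qquad\tilde{\mathbf u}=\mathbf u+\nabla F(\mathbf x^\star),\qquad\tilde{\mathbf g}=\nabla F(\mathbf x)-\nabla F(\mathbf x^\star).$$
Note that $\mathbf K\tilde{\mathbf u}=\tilde{\mathbf u}$. With $c=\alpha/\beta^2$ and $\kappa=(1+c^2L_f^2)/(c\nu_1)$, define
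$$U=\tfrac\kappa2\big(\|\tilde{\mathbf x}\|^2+\|\tilde{\mathbf u}\|_{B^\dagger}^2\big)+\tfrac12\|\mathbf{Kx}+c\tilde{\mathbf u}\|^2.$$

By Assumption 4, this expression depends on $x^\star$ only through $\|\bar x-x^\star\|$. Thus $U$ is its minimum over $x^\star\in X^*$, and we may hold $x^\star$ fixed to bound the upper right derivative. By Lemma 2, the derivative of the first term is at most $-\kappa\nu_1\|\tilde{\mathbf x}\|^2$. The derivative of the second term is
$$-\langle\mathbf{Kx}+c\tilde{\mathbf u},\tilde{\mathbf u}+\mathbf K\tilde{\mathbf g}\rangle\le-\frac c2\|\tilde{\mathbf u}\|^2+\frac{\|\mathbf{Kx}\|^2+c^2\|\mathbf K\tilde{\mathbf g}\|^2}{2c}\le-\frac c2\|\tilde{\mathbf u}\|^2+\frac{\kappa\nu_1}2\|\tilde{\mathbf x}\|^2.$$
It follows that $U(t)\le e^{-\gamma t}U(0)$, where
$$\gamma=\min\Big\{\frac{\kappa\nu_1}{\kappa+2},\ \frac c{\kappa/(\beta^2\rho_2)+2c^2}\Big\}.$$
Since $\|\Phi\|^2\le CU$, the state converges at rate $\gamma/2$, and its primal limit is optimal. For (4), expanding the quadratic with $x^\star$ fixed gives $U_{k+1}\le(1-h\gamma+Ch^2)U_k$, which proves the last claim. ∎

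### D. A Multiplier Lemma

For $z=e^{\mathrm i\theta}\ne1$, write $w=|z-1|^2\in(0,4]$ and $t=w/4$. Then $\sin^2\theta=w(1-t)$.

**Lemma 4.** *Let $M,m>0$ and $S=M+m$, and suppose*
$$a_0\ge2b_0,\qquad b_0\ge Mm,\qquad a_0-b_0\ge m,\qquad M+a_0-b_0/2\le2.$$
*There are numbers $\pi_j\ge0$, $j\in\mathbb Z\setminus\{0\}$, with $\pi_1+\pi_{-1}\ge1$, $\sum j\pi_j>0$, and $\sum j^2\pi_j\le16/b_0^2$, such that $\Pi=\sum_j\pi_j(1-z^{-j})$ satisfies*

$$\operatorname{Re}\big[\Pi\,(Z+M)(\bar Z-m)\big]\ge0,\qquad Z=z-1+a+\frac b{z-1}. \tag{11}$$

*This holds for $(a,b)=(0,0)$, and for every $(a,b)=\omega(a_0,b_0)$ with $\omega\ge1$ and $M+a-b/2\le2$.*

*Proof. Step 1: construction.* The hypotheses give $b,b_0\le4/3$ and $2S+b_0\le4$. Put
$$k_0=\frac{Mm}{b_0}\le1,\qquad k_1=\frac{2S}{4-b_0}\le1,\qquad g_0=\frac{b_0}{4-b_0}\le\frac12,$$
$$R=\max\{1,k_0/k_1\},\qquad N=\max\{4,R\}.$$
Then $N(R-1)\le R^2$ and $N(2R-1)\le4R^2$. We claim that some $g\in[g_0,1/(2R)]$ solves

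$$(g-g_0)(1-Ng^2)=(R-1)(g_0+g^2). \tag{12}$$

If $R=1$, take $g=g_0$. Otherwise,
$$4R^2g_0=\frac{(Mm)^2(4-b_0)}{S^2b_0}\le\frac{4Mm}{S^2}\cdot\frac{Mm}{b_0}\le1.$$
At $g=1/(2R)$ we therefore have $g_0\le g^2$ and $Ng^2\le1/(2R-1)$. At that point the left side of (12) is at least $2(R-1)g^2$, and the right side is at most this value. At $g=g_0$ the left side vanishes. Continuity proves the claim.

Let $q=(1-g)/(1+g)$ and $Y=(N-R)g_0-(R-1)$, so that $|Y|\le N-1$. Define $\Pi$ by
$$(1-g^2)\Pi=(1-Ng^2)(1+q)\frac{1-z^{-1}}{1-qz^{-1}}+\frac{N-1+Y}2(1-z^{-1})+\frac{N-1-Y}2(1-z).$$
Since $Ng^2\le1$ and $\frac{1-z^{-1}}{1-qz^{-1}}=(1-q)\sum_{j\ge1}q^{j-1}(1-z^{-j})$, all $\pi_j$ are nonnegative, and $\pi_1+\pi_{-1}\ge N-1$.

With $H=g^2+(1-g^2)t$ and $J=1-t+Nt$, direct calculation using (12) gives
$$\operatorname{Re}\Pi=\frac{wJ}{2H},\qquad\operatorname{Im}\Pi=\frac{(Rg_0+Yt)\sin\theta}H.$$
Letting $\theta\to0$ shows that $\sum j\pi_j=Rg_0/g^2>0$ and $\sum j^2\pi_j=1/g^2\le16/b_0^2$.

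*Step 2: reduction to a polynomial inequality.* Since $k_1(w-b_0)=2S(t-g_0(1-t))$, the preceding formulas give
$$S\sin\theta\,\frac{\operatorname{Im}\Pi}{\operatorname{Re}\Pi}=\frac{Sw}2-k(w-b_0),\qquad k=\frac{(1-t)Rk_1+Ntk_1}J\in[0,1].$$
Put $d=a-b-m$, $D=d+S$, $y=w-b$, and $\delta=b-b_0$. Using $\operatorname{Re}Z=a-(w+b)/2$ and $\operatorname{Im}Z=(y/w)\sin\theta$, we find
$$(Z+M)(\bar Z-m)=dD-\Big(d+\frac S2\Big)y+\frac{y^2}w-\mathrm i\,\frac{Sy}w\sin\theta.$$
The left side of (11) therefore equals $P(k)\operatorname{Re}\Pi/w$, where
$$P(k)=wd(D-y)+y^2-ky(y+\delta).$$
It remains to prove $P(k)\ge0$.

*Step 3: the case $(a,b)=(0,0)$.* Here $P(k)/w=(k-k_0)b_0+(1-k+m)w$. If $R=1$, then $k=k_1\ge k_0$ and we are done. If $R>1$, use $R\le1/k_1\le2/M$ to obtain
$$(k_0-k)b_0\le tMm\,\frac{N(R-1)}R\le tMmR\le mw,$$
which again gives $P(k)\ge0$.

*Step 4: the case $\omega\ge1$.* We have $\delta=(\omega-1)b_0$ and $d\ge(\omega-1)\max\{b_0,m\}$. Together with the hypotheses, this gives
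$$0\le\delta\le d,\qquad k_0\delta\le Md,\qquad b\le d+m,\qquad E:=4-b-2D\ge0.$$
If $y\le0$, each term of $P(k)=wd(D-y)+(1-k)y^2-ky\delta$ is nonnegative.

Suppose $y>0$. We first prove

$$P(k_1)\ge(1-t)\,d\,\max\{0,\ y-d-m\}. \tag{13}$$

Let $s=y/(4-b)\in(0,1]$. Substitute $w=b(1-s)+4s$, $D-y=D(1-s)-(D+E)s$, and $k_1(y+\delta)=k_1\delta(1-s)+2Ss$. This gives
$$P(k_1)=bdD(1-s)^2+\big[4dD-bd(D+E)-(4-b)k_1\delta\big]s(1-s)+E(E+2S)s^2.$$
Since $(4-b)k_1\delta\le2Sd\le2Dd$ and $D\ge d$,

$$P(k_1)\ge bd^2(1-s)^2+d\big[(2-b)D-bE\big]s(1-s)+E^2s^2. \tag{14}$$

As $b\le2$, the right side is at least $\big(\frac12bd(1-s)-Es\big)^2\ge0$. Next, $1-t=(1-s)(4-b)/4$ and $y-d-m\le(4-2b)s-d(1-s)$. Hence
$$(1-t)d(y-d-m)\le d(2D+E)\Big(1-\frac b2\Big)s(1-s)-\Big(1-\frac b4\Big)d^2(1-s)^2.$$
Subtracting this from (14) leaves at least
$$\Big(1+\frac{3b}4\Big)d^2(1-s)^2-\Big(1+\frac b2\Big)dE\,s(1-s)+E^2s^2\ge\big(d(1-s)-Es\big)^2.$$
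This proves (13), which settles the case $R=1$.

For $R>1$, the bounds $k_0\le1$, $k_0\delta\le Md$, and $y\le w$ give $P(k_0)\ge-wd(y-d-m)$. Since $P$ is affine in $k$ and $Nt\ge w$, inequality (13) yields
$$JP(k)=(1-t)P(k_0)+NtP(k_1)\ge0.$$
∎

### E. Proof of Theorem 3

Denote the stepsize in the theorem by $h_1$. The hypotheses then hold for every $h\in(0,h_1]$. We first prove an estimate that does not presuppose stability.

**Lemma 5.** *Let $0<h_0\le h_1$. There is $\Gamma\ge2$, depending only on $h_0,h_1,\alpha,\beta,L_f,\ell_f,\rho_2,\rho$, such that for all $h\in[h_0,h_1]$ and $T\ge1$,*
$$\sum_{k=0}^T\|\mathbf e_k\|^2\le\Gamma\big(f(\bar x_0)-f^*+\|\mathbf e_0\|^2+\|\mathbf e_T\|^2\big).$$

*Proof.* All constants in this proof depend only on the listed quantities. Choose $\varepsilon>0$ so that (5) holds at $h_1$ with $L_f+\varepsilon$ and $\ell_f+\varepsilon$. Put $M=h(L_f+\varepsilon)$, $m=h(\ell_f+\varepsilon)$, and $S=M+m$.

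Replace $(F,\mathbf u,A,B)$ by $(hF,h\mathbf u,hA,h^2B)$, which changes the terms in the claim by bounded factors. With $\mathbf g_k=\nabla F(\mathbf x_k)$, the iteration becomes

$$\mathbf x_{k+1}-\mathbf x_k=-A\mathbf x_k-\mathbf u_k-\mathbf g_k,\qquad\mathbf u_{k+1}-\mathbf u_k=B\mathbf x_k. \tag{15}$$

Apply Lemma 4 with $a_0=h\alpha\rho_2$ and $b_0=h^2\beta^2\rho_2$. Then (11) holds on every eigenspace of $\mathbf L$, with $a,b$ the eigenvalues of $A,B$. Write $\bar\pi=\sum j\pi_j\in(0,C]$.

*Step 1: truncation.* For $k\in\mathbb Z$, let $\mathbf x_k^\circ=\mathbf x_{\min\{\max\{k,0\},T\}}$ and $\mathbf g_k^\circ=\nabla F(\mathbf x_k^\circ)$. Define
$$\xi_k=\mathbf x_{k+1}^\circ-\mathbf x_k^\circ,\qquad\gamma_k=\mathbf g_{k+1}^\circ-\mathbf g_k^\circ,\qquad\chi_k=\begin{cases}\mathbf{Kx}_k,&0\le k<T,\\0,&\text{otherwise.}\end{cases}$$
Norms of sequences are $\ell^2$ norms, hats denote Fourier transforms, and $\int$ is the mean over $\theta\in[-\pi,\pi]$. We identify $z$ with the forward shift. Put $E=\|\mathbf e_0\|+\|\mathbf e_T\|$.

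By (15), the sequences $(z-1)\chi-\mathbf K\xi$ and $\gamma+(z-1+A)\xi+B\chi$ vanish except at $k=-1$ and $k=T-1$. At those indices they are $O(E)$. Since $\|\gamma\|\le C\|\xi\|$ and $B\ge b_0\mathbf K$, this and (15) give

$$\|\chi\|\le C(\|\xi\|+E),\qquad\sum_{k=0}^T\|\mathbf e_k\|^2\le C(\|\xi\|^2+E^2). \tag{16}$$

It also follows that the sequences
$$\xi'=(I-\mathbf K)\xi+(z-1)\chi,\qquad\gamma'=-(z-1+A)\xi'-B\chi$$
satisfy $\|\xi'-\xi\|+\|\gamma'-\gamma\|\le CE$.

*Step 2: an inequality from smoothness.* Take two points $\mathbf x,\mathbf x'$ with gradients $\mathbf g,\mathbf g'$, and write $\Delta\mathbf x=\mathbf x'-\mathbf x$ and $\Delta\mathbf g=\mathbf g'-\mathbf g$. We have

$$F(\mathbf x')-F(\mathbf x)-\tfrac12\langle\mathbf g+\mathbf g',\Delta\mathbf x\rangle+\frac{\langle\Delta\mathbf g+m\Delta\mathbf x,\ \Delta\mathbf g-M\Delta\mathbf x\rangle}{2S}\le-\frac{h\varepsilon}4\|\Delta\mathbf x\|^2. \tag{17}$$

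For $\varepsilon=0$, this is Lemma 3 applied to $F+\frac m2\|\cdot\|^2$; compare [21]. The extra term for $\varepsilon>0$ follows because the fraction on the left equals
$$\frac1{2S}\Big\|\Delta\mathbf g-\frac{M-m}2\Delta\mathbf x\Big\|^2-\frac S8\|\Delta\mathbf x\|^2,$$
where $M-m$ is independent of $\varepsilon$ and $S$ increases by $2h\varepsilon$.

Apply (17) to $(\mathbf x_k^\circ,\mathbf x_{k+j}^\circ)$ and sum over $k$. Only finitely many summands are nonzero. The first three terms sum to
$$D_j=j\big(F(\mathbf x_T)-F(\mathbf x_0)\big)-\tfrac12\sum_k\langle\mathbf g_k^\circ,\mathbf x_{k+j}^\circ-\mathbf x_{k-j}^\circ\rangle.$$
The Laurent polynomial $j(z-z^{-1})-(z^j-z^{-j})$ is divisible by $(z^{-1}-1)(z-1)$. Summation by parts and Parseval's identity therefore give
$$D_j-jD_1=\int\frac{\sin j\theta-j\sin\theta}w\operatorname{Im}(\hat\gamma^{\mathsf H}\hat\xi).$$
Multiply the summed inequalities by $\pi_j$ and add them. Keeping the right sides only for $j=\pm1$, we obtain

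$$\bar\pi D_1+\mathcal Q(\xi,\gamma)\le-\frac{h\varepsilon}4\|\xi\|^2, \tag{18}$$

where
$$\mathcal Q(\xi,\gamma)=\int\Big\{\frac{\operatorname{Re}\Pi}{Sw}\operatorname{Re}\big[(\hat\gamma+m\hat\xi)^{\mathsf H}(\hat\gamma-M\hat\xi)\big]+\frac{\operatorname{Im}\Pi-\bar\pi\sin\theta}w\operatorname{Im}(\hat\gamma^{\mathsf H}\hat\xi)\Big\}.$$
Both weights are bounded by $C\sum j^2\pi_j$. Thus $\mathcal Q$ is a quadratic form on $\ell^2$ of norm at most $C$.

*Step 3: using the dynamics.* Substituting for $\mathbf g_k$ from (15) and telescoping gives
$$\begin{aligned}D_1&=\mathcal A_T-\mathcal A_0+\tfrac12\sum_{k=0}^{T-1}\big[\langle\mathbf x_{k+2}-\mathbf x_k,\xi_k\rangle-\langle B\mathbf x_k,\mathbf x_k+\mathbf x_{k+1}\rangle\big]\\&=\mathcal A_T-\mathcal A_0+\int(1-t)\big(\|\hat\xi\|^2-\hat\chi^{\mathsf H}B\hat\chi\big)+O\big(E(\|\xi\|+E)\big).\end{aligned}$$
The error comes only from $k=T-1$. Replacing $(\xi,\gamma)$ by $(\xi',\gamma')$ in this integral and in $\mathcal Q$ causes an error of the same order.

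On each eigenspace of $\mathbf L$, including its kernel,
$$\hat\gamma'=-Z\hat\xi',\qquad(1-t)\big(\|\hat\xi'\|^2-b\|\hat\chi\|^2\big)=\frac{\sin\theta}w\operatorname{Im}Z\,\|\hat\xi'\|^2.$$
The terms containing $\bar\pi\sin\theta$ cancel. The remaining integrand on that eigenspace is
$$\frac1{Sw}\operatorname{Re}\big[\Pi(Z+M)(\bar Z-m)\big]\|\hat\xi'\|^2,$$
which is nonnegative by (11). Thus (18) implies
$$\frac{h\varepsilon}4\|\xi\|^2\le\bar\pi(\mathcal A_0-\mathcal A_T)+CE(\|\xi\|+E).$$
By (7), $f(\bar x_T)\ge f^*$, and Young's inequality, $\|\xi\|^2\le C(f(\bar x_0)-f^*+E^2)$. Now (16) proves the lemma. ∎

We finish by continuation in the stepsize, in the original scaling. Call $h$ *stable* if $\mathbf e_k\to0$ from every initial state. Since $\|\mathbf e_{k+1}\|\le C\|\mathbf e_k\|$, it suffices that $\|\mathbf e_N\|\le\frac12\|\mathbf e_0\|$ for some fixed $N$ and all initial states.

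*A small stepsize is stable.* By (10), there is $t_0$ such that $\|\mathbf e(t_0)\|\le\frac14\|\mathbf e(0)\|$ for every continuous-time trajectory. Along these trajectories $\|\Phi\|\le C\|\mathbf e(0)\|$, and $\Phi$ is Lipschitz. Euler's method with $h_0=t_0/N$ therefore has local error at most $Ch_0^2\|\mathbf e(0)\|$, and error at most $Ch_0\|\mathbf e(0)\|$ at time $t_0$. For large $N$, we have $h_0\le h_1$ and $h_0$ is stable.

*Stable stepsizes have a uniform rate.* Let $h\in[h_0,h_1]$ be stable. By (6) and the PL condition, $f(\bar x)-f^*\le n(1+L_f^2)\|\mathbf e\|^2/(2\sigma)$. Apply Lemma 5 from time $k$ and let $T\to\infty$. The tails $R_k=\sum_{j\ge k}\|\mathbf e_j\|^2$ satisfy
$$R_k\le\Gamma'\|\mathbf e_k\|^2=\Gamma'(R_k-R_{k+1}),\qquad\Gamma'=\frac{n\Gamma(1+L_f)^2}{2\sigma},$$
where we used $\sigma\le nL_f$. Consequently,

$$\|\mathbf e_k\|^2\le\Gamma'(1-1/\Gamma')^k\|\mathbf e_0\|^2. \tag{19}$$

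*Stability propagates to $h_1$.* Fix $N$ with $\Gamma'(1-1/\Gamma')^N\le1/16$. Let $h\in[h_0,h_1]$ be stable, and let $\mathbf z_k'$ be generated from the same initial state with stepsize $h'\in[h_0,h_1]$. Then
$$\|\mathbf z_{k+1}'-\mathbf z_{k+1}\|\le C\|\mathbf z_k'-\mathbf z_k\|+C|h'-h|\,\|\mathbf e_k\|.$$
Hence $\|\mathbf e_N'\|\le(\frac14+C_N|h'-h|)\|\mathbf e_0\|$, with $C_N$ independent of $h$, $h'$, and the initial state. Every such $h'$ within $1/(4C_N)$ of $h$ is therefore stable. Finitely many steps lead from $h_0$ to $h_1$.

Since $h_1$ is stable, (19) also holds with the constant $\Gamma$ that Lemma 5 gives for $h_0=h_1$. This proves the theorem with $c=1/(\Gamma(1+L_f)^2)$. ∎

### F. Proof of Theorem 4

We use $f_i(x)=\frac12x^\top H_ix$ with symmetric $H_i$ and $\sum_iH_i\ge0$. A convex quadratic of this form satisfies the RSI. If the sum is zero, we may append a coordinate with curvature $L_f$ at every agent to make $f$ nonconstant.

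In each example, $\mathbf{Kx}(t)=\vartheta(t)\mathbf y$ for a fixed $\mathbf y\ne0$, and $\vartheta$ has a rational Laplace transform $\hat\vartheta(s)$. A pole with $\operatorname{Re}s\ge0$ prevents $\vartheta(t)\to0$. For (4), the corresponding transform is $\frac zh\hat\vartheta(\frac{z-1}h)$, so a pole with $|1+hs|\ge1$ prevents consensus. Two configurations suffice.

**Configuration (a).** Suppose $\mathbf{Ly}=\lambda\mathbf y$ with $\lambda>0$, and $H_iy_i=cy_i$ for all $i$. Starting from $\mathbf x(0)=\mathbf y$ gives
$$\hat\vartheta(s)=\frac s{s^2+(\alpha\lambda+c)s+\beta^2\lambda}.$$
Algorithm (2) fails if $\alpha\lambda+c\le0$. The discrete poles are the roots of $(z-1)^2+h(\alpha\lambda+c)(z-1)+h^2\beta^2\lambda$. Their product is at least one if $(\alpha-h\beta^2)\lambda+c\le0$. One of them is at most $-1$ if $h(c+(\alpha-h\beta^2/2)\lambda)\ge2$.

Thus $(\lambda,c)=(\rho_2,-\ell_f)$ handles the first inequalities of (3) and (5). The choice $H_i=L_f$ for all $i$, with $\lambda=\rho$, handles the third inequality of (5) on any graph.

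**Configuration (b).** Suppose $(H_i-L_fI)(H_i+\ell I)=0$ and $\frac1n\sum_iH_i=\mu I$, with $-\ell<\mu<L_f$. Suppose also that $\mathbf y=\operatorname{col}((H_i-\mu I)x_0)$ satisfies $\mathbf{Ly}=\rho_2\mathbf y$ for some unit vector $x_0$. Then $\|\mathbf y\|^2=n(L_f-\mu)(\ell+\mu)>0$.

Put $a=\alpha\rho_2$ and $b=\beta^2\rho_2$. The trajectory from $\mathbf 1_n\otimes x_0$ has the form $\mathbf x=\xi\,\mathbf 1_n\otimes x_0+\vartheta\mathbf y$, $\mathbf u=\upsilon\mathbf y$, where
$$\dot\xi=-\mu\xi-(L_f-\mu)(\ell+\mu)\vartheta,\qquad\dot\vartheta=-\xi-(a+L_f-\ell-\mu)\vartheta-\upsilon,\qquad\dot\upsilon=b\vartheta.$$
Hence

$$\hat\vartheta(s)=\frac{-s}{s^3+(a+L_f-\ell)s^2+(b+\mu a-L_f\ell)s+\mu b}. \tag{20}$$

For $\mu=0$ and $b\le L_f\ell$, there is a real pole $s\ge0$, so both algorithms fail.

*Part 1.* Give every edge of the complete graph weight $\rho_2/n$, and add $(\rho-\rho_2)/2$ to edge $(1,2)$. The Laplacian has eigenvalue $\rho$ on $(1,-1,0,\dots,0)$, and eigenvalue $\rho_2$ on all zero-sum vectors with equal first two entries.

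If the first inequality fails, use (a) with $n=4$, $(H_i)=(L_f,L_f,-\ell_f,-\ell_f)$, and $\mathbf y=(0,0,1,-1)$.

If the second fails, choose $\ell\in(0,\ell_f]$ with $\ell/L_f$ rational and $b\le L_f\ell$. Assign curvature $L_f$ to $n_+\ge2$ agents, including agents 1 and 2. Assign curvature $-\ell$ to $n_-$ agents, where $n_+L_f=n_-\ell$. Then (b) applies with $\mu=0$.

*Part 2.* Let $r\ge2$ be the multiplicity of $\rho_2$. Form an $n\times r$ matrix whose columns are an orthonormal basis of the eigenspace. By vertex transitivity, the eigenprojector has constant diagonal, so the rows have equal norms. Rescale them to unit vectors $y_i\in\mathbb R^r$. Then $\sum_iy_i=0$ and $\sum_iy_iy_i^\top=\frac nrI$.

For (a), take $H_i=L_f(I-2y_iy_i^\top)$. These satisfy $H_iy_i=-L_fy_i$ and $\sum_iH_i=nL_f(1-2/r)I\ge0$.

For (b), take the symmetric anticommuting involutions
$$C_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(r-k)},\qquad k\in[r],$$
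and set $H_i=L_f\sum_k(y_i)_kC_k$. Then $H_i^2=L_f^2I$ and $\sum_iH_i=0$, and $\operatorname{col}(H_ix_0)$ lies in the $\rho_2$-eigenspace of $\mathbf L$.

*Part 3.* Give $j$ agents curvature $-L_f$ and the others curvature $L_f$. Then $f(x)=\nu x^2/2$, and (b) applies with $\ell=L_f$ and $\mu=\nu/n>0$. If $b<L_f^2-\mu a$, the denominator of (20) has a negative coefficient, so it has a root with nonnegative real part. That root is nonzero because $\mu b>0$, and is therefore a pole. ∎
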